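# On the Power Laws of Phrases: Which k-gram Frequency Distributions Can Coexist?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a log-log plot, the word frequency curve of a large corpus bends at a knee, and the $k$-gram curves become flatter as $k$ grows. We ask which families of such curves can belong to one stationary text source. For any finite list of double power laws, with unbounded tails of exponent above one and knees at powers of a large parameter, we give explicit necessary and sufficient conditions on the exponents and the knees. For single power laws, we show that $k$-gram exponents $\alpha_k>1$ can coexist exactly when $1/(\alpha_k-1)$ is nondecreasing and subadditive in $k$. First-order Markov chains attain all these sequences. We also determine the strictly smaller set attained by topic mixtures.

## 1 INTRODUCTION

Two features of rank-frequency plots recur across corpora. The word curve looks like two power laws joined at a *knee*, and the curves of bigrams, trigrams and longer phrases are successively flatter [10]. Chierichetti, Kumar, and Pang [3] analyzed both. They derived the knee from a two-stage process, in which a founding text selects the vocabulary of a topic. They also proved that, for independent words drawn from a power law of exponent $\alpha>1$, the $r$th $k$-gram has probability asymptotically proportional to $(\ln^{k-1}r/r)^\alpha$.

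This flattening is only logarithmic, so a change of exponent must come from dependence between words. But dependence cannot produce arbitrary curves, since they all describe the same text. How flat can the $k$-gram curve be? Can the knee move? In general, which lists of curves does some text have?

We answer these questions for stationary sources over a countable vocabulary. Our main result, Theorem 4.6, concerns the first $K$ curves. Each is a double power law with its own head exponent, its own knee at a power of a large parameter, and an unbounded tail of exponent above one. We determine exactly which lists are possible up to subpolynomial factors. If no head exponent equals one, every possible list can be matched within a constant factor at all ranks.

The conditions tie the slopes to the knees. In particular, if the word curve has Zipf's head exponent one and any other head is flatter, then *all $K$ knees must coincide* on the logarithmic scale.

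We then consider a single power law of exponent $\alpha>1$, and all $k$ at once. The exponents $\alpha_k$ are possible exactly when $1/(\alpha_k-1)$ is nondecreasing and subadditive, so the flattest possible exponent is $1+(\alpha-1)/k$. Each such sequence is attained by a first-order Markov chain that ignores the previous word with probability as close to one as we like. Topic mixtures, which have no word order, attain exactly the nonincreasing sequences for which $k(\alpha_k-1)$ is nondecreasing.

## 2 RELATED WORK

The two regimes of the word curve were documented by Ferrer i Cancho and Solé [7] and modeled in [3, 8]. Ha et al. [10] measured the flattening of $k$-gram curves. Egghe [5, 6] derived phrase distributions from independent Zipfian words and showed that approximating them by power laws gives decreasing exponents. The asymptotic form under independence is the one from [3] quoted above. These analyses treat particular sources, whereas we characterize what all stationary sources can do.

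Di Bona et al. [4] studied the growth exponents of the number of distinct $k$-grams. They found that several standard models barely separate the exponents of words and bigrams, and proposed a nonstationary reinforced walk that does. Bellina and Servedio [1] related these exponents through the fact that $D$ words form at most $D^2$ bigrams. For stationary Zipfian sources, Corollary 5.4 replaces that bound with a stronger one that is tight.

Greenfeld, Moreira, and Zelmanov [9] solved a similar realization problem, up to asymptotic equivalence, for the number of length-$k$ factors of an infinite word over a finite alphabet. Their problem involves no frequencies. We know of no earlier classification of $k$-gram frequency curves.

Several of our tools are classical. Our concavity condition is a form of the concavity of block entropy. Random polynomials are used as in secret sharing [13], generic linear forms as in matroid extensions [12], and variables with uniform marginals as in Chan's work on information inequalities [2].

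## 3 MODEL

A *source* is a stationary random sequence $X_1,X_2,\dots$ of words from a countable set. Let $P_k$ be the law of $(X_1,\dots,X_k)$, and let $p_k(1)\ge p_k(2)\ge\cdots$ be its sorted probabilities. A *topic mixture* is a source that first draws a random distribution on words and then samples independently from it.

Fix $K\ge1$. A *profile* gives, for each $k\in[K]=\{1,\dots,K\}$, a head exponent $\gamma_k\ge0$, a knee parameter $\beta_k>0$, and a tail exponent $\alpha_k>1$. Set
$$\mu_k=\beta_k\max(0,1-\gamma_k),\qquad d_k=\frac1{\alpha_k-1},\qquad c_k=\frac1{1-\gamma_k}\ \text{ (if }\gamma_k<1),$$
and $\beta_0=d_0=0$. For an integer $n\ge2$, the curves of the profile are
$$F_k(r)=\begin{cases}n^{-\mu_k}\,r^{-\gamma_k}, & r\le n^{\beta_k},\\ n^{-\mu_k-\gamma_k\beta_k}\,(r/n^{\beta_k})^{-\alpha_k}, & r\ge n^{\beta_k}.\end{cases}$$
The factor $n^{-\mu_k}$ normalizes the curve, up to a constant if $\gamma_k\ne1$ and up to a logarithm otherwise.

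A profile is *realizable* if there are sources, one for each $n$, with the following property. For every $\epsilon>0$ there is a $C$ such that
$$C^{-1}(nr)^{-\epsilon}\le p_k(r)/F_k(r)\le C(nr)^{\epsilon}\qquad\text{for all } n,\ r,\text{ and } k\le K.$$
The realization has *constant distortion* if this also holds with $\epsilon=0$. Hidden constants may depend on the profile, but not on $n$ or $r$.

## 4 THEORETICAL ANALYSIS

We first derive the constraints that a realizable profile must satisfy, and then show that there are no others. Omitted proofs, here and in Section 5, are in the Appendix.

### 4.1 Preliminaries

Call a nonnegative sequence $(v_k)$, with $v_0=0$, *admissible* if it is nondecreasing and $v_{j+k}\le v_j+v_k$ whenever the indices are in range. Any $j$ or fewer consecutive increments $v_i-v_{i-1}$ of such a sequence sum to at most $v_j$. The first $j$ sum to exactly $v_j$.

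For real $r\ge1$, let $M_k(r)=\sum_{i\le r}p_k(i)$ and $T_k(r)=1-M_k(r)$.

**Lemma 4.1.** *Every source satisfies*
$$T_k(r)\le T_{k+1}(r),\qquad T_{j+k}(rs)\le T_j(r)+T_k(s),\qquad M_{j+k}(r)\ge p_k(1)-T_j(r).$$
*Every topic mixture also satisfies $T_{k+1}(r^{(k+1)/k})\le(k+1)T_k(r)$.*

For $x\ge0$, define $\lambda_k(x)$ by $n^xF_k(n^x)=n^{-\lambda_k(x)}$. That is,
$$\lambda_k(x)=\mu_k+(\gamma_k-1)\min(x,\beta_k)+(\alpha_k-1)\max(0,x-\beta_k).$$
For $m\ge0$, let $u_k(m)=\max\{x:\lambda_k(x)\le m\}$. Informally, $n^{u_k(m)}$ is the number of $k$-grams needed to cover all but $n^{-m}$ of the mass.

If $\gamma_k\le1$, then $u_k(m)=\beta_k+md_k$. If $\gamma_k>1$, then $u_k$ starts at $0$, has slope $1/(\gamma_k-1)$ until it reaches $\beta_k$, and has slope $d_k$ afterwards.

### 4.2 Double power laws

Our first step turns Lemma 4.1 into conditions on the parameters.

**Lemma 4.2.** *In a realizable profile:*

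*(i) $(u_k(m))_k$ is admissible for each $m\ge0$, and so is $(d_k)$;*

*(ii) $(\mu_k)$ is nondecreasing;*

*(iii) if $j,k\ge1$, $j+k\le K$ and $\gamma_{j+k}<1$, then $\beta_{j+k}-\mu_kc_{j+k}\le u_j(\mu_k)$;*

*(iv) if all $\gamma_k<1$, then $\beta_0,\beta_1,\dots,\beta_K$ is concave.*

Part (iii) couples the heads, the knees and the tails. The most frequent $k$-gram has to be followed by something, and the $j$-gram curve limits the number of its likely continuations. Some $(j+k)$-grams must therefore be frequent.

For the converse, we assemble a source from uniform pieces. The next lemma says when such pieces add up to a prescribed curve.

**Lemma 4.3.** *Fix $q\ge2$. Let $\Lambda:[0,\infty)\to\mathbb R$ be $O(1)$-Lipschitz, with $x+\Lambda(x)$ nondecreasing. Suppose that the support of a distribution is partitioned into classes. Each class has an integer level $t\ge0$ and a real height $h\ge0$, and has $\Theta(q^h)$ elements, each of probability $\Theta(q^{-t-h})$. Suppose also that:*

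*(i) each level has $O(1)$ classes;*

*(ii) each class has $\Lambda(h)\le t$;*

*(iii) for each $x\ge0$, some class has $|h-x|=O(1)$ and $\Lambda(h)=t$.*

*Then the $r$th largest probability is $\Theta(q^{-\Lambda(\log_q r)}/r)$. The constants depend only on $q$ and on those in the hypotheses.*

The difficulty is that a piece built for one value of $k$ contributes classes to all the other curves, and those classes must respect (ii). To create a frequent $k$-gram, we remove randomness from $k$ consecutive positions. To keep its extensions from becoming too frequent, we pass part of that randomness to the neighboring positions.

Let $L=4K$ and fix a prime $q>LK+1$. A *block* is a random tuple $(Y_i)_{i\in\mathbb Z_L}$. A *window* is a cyclic interval of $\mathbb Z_L$ of length between $1$ and $K$.

**Lemma 4.4.** *Let $B_j=\sum_{s=1}^Ke_s\min(j,s)$, with integers $e_s\ge0$. Let $S\subseteq\mathbb Z_L$, and let $W_i\ge0$ be integers that vanish on $S$. There is a block such that, for each window $I$, the tuple $(Y_i)_{i\in I}$ is uniform on $q^{\rho(I)}$ values, where*
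$$\rho(I)=\min\Big(B_{|I\setminus S|}+\sum_{i\in I}W_i,\ B_{|I\cup S|}\Big).$$

Mixing such blocks gives our construction.

**Lemma 4.5.** *A profile is realizable with constant distortion, by Markov chains of order $K-1$ with positive transition probabilities, in each of the following cases.*

*(A) All $\gamma_k<1$, the sequence $(d_k)$ is admissible, $\beta_0,\dots,\beta_K$ is nondecreasing and concave, $(\mu_k)$ is nondecreasing, and*
$$\beta_{j+k}-\beta_j\le\mu_k\,(c_{j+k}+d_j)\qquad\text{for all } j,k\ge1 \text{ with } j+k\le K.\tag{1}$$

*(B) All $\gamma_k>1$, and $(u_k(m))_k$ is admissible for each $m\ge0$.*

We can now state the main result.

**Theorem 4.6.** *A profile is realizable if and only if one of the following holds.*

*(a) All $\gamma_k<1$, the sequence $(d_k)$ is admissible, $\beta_0,\dots,\beta_K$ is nondecreasing and concave, $(\mu_k)$ is nondecreasing, and (1) holds.*

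*(b) $1=\gamma_1\ge\dots\ge\gamma_K$ with $\gamma_K<1$, the sequence $(d_k)$ is admissible, and $\beta_1=\dots=\beta_K$.*

*(c) All $\gamma_k\ge1$, and $(u_k(m))_k$ is admissible for each $m\ge0$.*

*The sources can be taken to be Markov chains of order $K-1$ with positive transition probabilities. If no $\gamma_k$ equals $1$, they can also be taken to have constant distortion.*

Condition (c) is a finite check. Since the $u_k$ are piecewise linear, it suffices to test $m=0$, their at most $K$ breakpoints, and their final slopes $d_k$.

### 4.3 Relation with the word curve

In case (b), all the curves pass through the knee of the word curve. For bigrams, this needs no assumption on their curve beyond that rank.

**Proposition 4.7.** *Consider sources whose words realize a profile with $\gamma_1=1$ and knee $n^\beta$. Suppose that $p_2(r)=p_2(1)\,r^{-\gamma}n^{o(1)}$ uniformly for $r\le n^\beta$, where $0\le\gamma<1$. Then, in that range,*
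$$p_2(r)=p_1(r)\,(r/n^\beta)^{1-\gamma}\,n^{o(1)}.$$

Thus, up to $n^{o(1)}$ factors, the bigram curve starts below the word curve and meets it at the knee. Word and bigram curves are known to cross in real text [14].

To illustrate case (a), take the fit of the two-stage process to the News corpus [3, Table 2], with its tail continued indefinitely. It has $\gamma_1=0.898$, $\beta_1=0.725$ and $\alpha_1\approx2.08$. Every realizable profile with this word curve has $\alpha_2\ge1.54$. Concavity allows $\beta_2$ to be as large as $1.45$. However, if the bigram head has exponent at most $2/3$, then (1) forces $\beta_2<1.02$.

## 5 K-GRAM EXPONENTS UNDER A SINGLE POWER LAW

For $\alpha>1$, let $P^{(\alpha)}(i)=i^{-\alpha}/\zeta(\alpha)$, $i\ge1$. A source *has exponents* $(\alpha_k)_{k\ge1}$ if, for each $k$, we have $p_k(r)=r^{-\alpha_k+o(1)}$ as $r\to\infty$. Throughout this section, $\alpha_k>1$, $\alpha=\alpha_1$, and $d_k=1/(\alpha_k-1)$.

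Both constructions below use the following lemma.

**Lemma 5.1.** *For $t\ge1$, let $Q^{(t)}$ be sources on disjoint vocabularies of size $O(t2^{td_1})$. Suppose that, for each fixed $k$, the source $Q^{(t)}$ has at most $2^{td_k+o(t)}$ possible $k$-grams, of which at least $2^{td_k-o(t)}$ have probability at least $2^{-td_k-o(t)}$. Then their mixture, with weights proportional to $2^{-t}t^{1-\alpha}$, has exponents $(\alpha_k)$ and satisfies $p_1(r)=O(r^{-\alpha})$.*

**Theorem 5.2.** *Fix $0<\epsilon<1$. The following are equivalent.*

*(i) Some source has exponents $(\alpha_k)$.*

*(ii) The sequence $(d_k)$ is admissible.*

*(iii) Some stationary first-order Markov chain has exponents $(\alpha_k)$, word distribution exactly $P^{(\alpha)}$, and transition probabilities $\kappa(x,y)\ge(1-\epsilon)P^{(\alpha)}(y)$.*

**Theorem 5.3.** *Some topic mixture has exponents $(\alpha_k)$ if and only if $(d_k)$ is nondecreasing and $(d_k/k)$ is nonincreasing. Its word distribution can then be taken to be exactly $P^{(\alpha)}$.*

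The construction for Theorem 5.3 uses the founding texts of [3], drawn here from uniform languages. The two theorems show that exponents can reveal word order. For instance, $d_k=\lceil k/2\rceil$ gives the exponents $2,2,\frac32,\frac32,\dots$, which a Markov chain attains and no topic mixture does.

Finally, let $D_k(N)$ be the expected number of distinct $k$-grams among the first $N$. This is the dictionary size of a phrase index.

**Corollary 5.4.** *If a source has $p_1(r)\le r^{-\alpha+o(1)}$ with $\alpha>1$, then for each fixed $k$,*
$$D_k(N)\le N^{k/(k+\alpha-1)+o(1)}.$$
*The chains of Theorem 5.2(iii) have $D_k(N)=N^{1/\alpha_k+o(1)}$. In particular, the choice $d_k=kd_1$ attains the bound for all $k$.*

For $\alpha=2$, squaring the vocabulary size gives only $D_2(N)\le N^{1+o(1)}$, while the correct worst-case exponent is $2/3$. For a stationary source with this tail exponent, the nearly linear bigram growth reported in [1] can only be transient.

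## 6 CONCLUSIONS

We determined which double power laws with unbounded tails can be the first $K$ frequency curves of a stationary source. For single power laws with exponents above one, we determined the exponent sequences of stationary sources, of first-order Markov chains, and of topic mixtures.

Our statements are asymptotic, and we have not tested them on corpora. The constructions show what is possible and are not intended as models of language. Two questions remain open. What changes when the tails are cut off by a finite vocabulary? Which double power laws can topic mixtures realize?

## APPENDIX

### Proof of Lemma 4.1

The prefixes of the top $\lfloor r\rfloor$ $(k+1)$-grams carry at least as much mass as those $(k+1)$-grams. This gives the first inequality.

For the second, concatenate the top $\lfloor r\rfloor$ $j$-grams with the top $\lfloor s\rfloor$ $k$-grams, and use stationarity and a union bound. For the third, do the same with the top $k$-gram and the top $\lfloor r\rfloor$ $j$-grams.

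For the last, let $A$ be the set of the top $\lfloor r\rfloor$ $k$-grams. Let $A'$ be the set of $(k+1)$-grams that fall in $A$ whichever coordinate is deleted. The Loomis–Whitney inequality [11] states that, for a finite set $A'$ of $(k+1)$-tuples, $|A'|^k$ is at most the product of the sizes of these $k+1$ projections. Hence $|A'|\le r^{(k+1)/k}$. In a topic mixture each projection has law $P_k$, so $A'$ misses mass at most $(k+1)T_k(r)$. □

### Proof of Lemma 4.2

Uniformly for bounded $y\ge0$, the ranks in $(n^y,2n^y]$ have mass $n^{-\lambda_k(y)+o(1)}$. A bounded range of $y$ is covered by $O(\log n)$ such intervals. Taking $\epsilon<(\alpha_k-1)/2$ in the definition of realizability shows that, for a large constant $z$, the ranks above $n^z$ have mass $n^{-\Omega(z)}$. Also, $p_k(1)=n^{-\mu_k+o(1)}$. Therefore, for fixed $x\ge0$,
$$M_k(n^x)\le n^{-\min_{y\le x}\lambda_k(y)+o(1)},\qquad T_k(n^x)=n^{-\tau_k(x)+o(1)},\tag{2}$$
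where $\tau_k(x)=\min_{y\ge x}\lambda_k(y)$. Note that $x>u_k(m)$ if and only if $\tau_k(x)>m$.

(i) Lemma 4.1 and (2) give $\tau_{k+1}\le\tau_k$ and $\tau_{j+k}(x+x')\ge\min(\tau_j(x),\tau_k(x'))$. The first inequality yields $u_k(m)\le u_{k+1}(m)$. By the second, $x>u_j(m)$ and $x'>u_k(m)$ imply $x+x'>u_{j+k}(m)$, which is subadditivity. Finally, $d_k=\lim_{m\to\infty}u_k(m)/m$.

(ii) This follows from $p_{k+1}(1)\le p_k(1)$.

(iii) Let $x>u_j(\mu_k)$. Then $T_j(n^x)=o(p_k(1))$, so Lemma 4.1 gives $M_{j+k}(n^x)\ge n^{-\mu_k-o(1)}$. By (2), some $y\le x$ satisfies
$$\mu_k\ge\lambda_{j+k}(y)\ge(\beta_{j+k}-y)/c_{j+k}.$$
Thus $x\ge\beta_{j+k}-\mu_kc_{j+k}$. Now let $x$ decrease to $u_j(\mu_k)$.

(iv) By (2), for each small $\delta>0$, the rank of a random $k$-gram lies between $n^{\beta_k-\delta}$ and $n^{\beta_k+\delta}$ with probability $1-o(1)$. Since $F_k(n^{\beta_k})=n^{-\beta_k}$, it follows that $\log_nP_k(X_1,\dots,X_k)\to-\beta_k$ in probability. For $1\le k<K$, with $P_0=1$, let
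$$Z=\frac{P_k(X_1,\dots,X_k)\,P_k(X_2,\dots,X_{k+1})}{P_{k-1}(X_2,\dots,X_k)\,P_{k+1}(X_1,\dots,X_{k+1})}.$$
Summing first over the two outer words shows that $E[Z]\le1$. On the other hand, $\log_nZ\to\beta_{k-1}+\beta_{k+1}-2\beta_k$ in probability. By Markov's inequality, this limit is at most $0$. □

### Proof of Lemma 4.3

Let $f(x)=x+\Lambda(x)$ and $x=\log_qr$. Apply (iii) at $x$ plus a large constant. This gives a class with at least $r$ elements, each of probability $\Theta(q^{-f(x)})$, which proves the lower bound.

For the upper bound, call a class *heavy* if $t+h<f(x)$. By (ii), a heavy class has $f(h)<f(x)$, and hence $h<x$. Moreover,
$$\Lambda(x)-O(x-h)\le\Lambda(h)\le t<\Lambda(x)+(x-h).$$
By (i), for each integer $s\ge0$, only $O(s+1)$ heavy classes have $s<x-h\le s+1$. The heavy classes therefore contain $O\big(\sum_s(s+1)q^{x-s}\big)\le Cr$ elements in total.

Every other element has probability $O(q^{-f(x)})$, so this bounds the probabilities at all ranks above $Cr$. When $x=0$ there are no heavy classes, so the largest probability is $O(q^{-f(0)})$. Since $f$ is $O(1)$-Lipschitz, the upper bound follows at every rank. □

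### Proof of Lemma 4.4

For each $s$, draw $e_s$ uniform polynomials of degree less than $s$ over $\mathbb F_q$, all independent. Identify the positions with distinct field elements, and let $G_i$ list the values of all the polynomials at $i$. Each value is a linear form in the coefficients. Let $V_J$ be the span of the forms in $(G_i)_{i\in J}$. By polynomial interpolation, $\dim V_J=B_{|J|}$.

For $i\in S$, let $Y_i=0$. For $i\notin S$, let $Y_i$ consist of $G_i$ and the values of $W_i$ extra forms from $V_S$. Once these forms are fixed, $(Y_i)_{i\in I}$ is a linear image of a uniform vector. It is therefore uniform on a space whose dimension is the rank of its forms.

Choose the extra forms independently and uniformly from $V_S$. Their images in $V_{I\cup S}/V_{I\setminus S}$ are independent and uniform, because $V_S$ maps onto this quotient. So the rank is $\rho(I)$ unless a uniform matrix over $\mathbb F_q$ fails to have full rank. For a matrix with sides $a\le b$, that event has probability at most $\sum_{i<a}q^{i-b}<1/(q-1)$. There are $LK<q-1$ windows, so some choice works for all of them. □

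### Proof of Lemma 4.5

Let $\ell=\log_qn$ and $\Lambda_j(x)=\ell\lambda_j(x/\ell)$. Then $F_j(r)=q^{-\Lambda_j(\log_qr)}/r$, and $\Lambda_j$ meets the requirements of Lemma 4.3 uniformly in $n$.

Let $b_j=\ell u_j(0)$. This is $\ell\beta_j$ in case (A) and $0$ in case (B). Put $b_0=0$, and $b_j=b_K$ for $j>K$. Then
$$b_j=\sum_{s=1}^K(2b_s-b_{s-1}-b_{s+1})\min(j,s),$$
and the coefficients are nonnegative. We may thus apply Lemma 4.4 with $B_j=\theta b_j$ for any $\theta\in[0,1]$, and with real $W_i\ge0$, after rounding the coefficients and the $W_i$ down. Rounding changes each $\rho(I)$ by $O(1)$. The *height* of a window will be its dimension computed before rounding.

*Tail blocks.* We build one for each level $t\ge0$. The sequence $v_i=\ell u_i(t/\ell)-b_i$ is admissible, since it equals $td_i$ in case (A) and $\ell u_i(t/\ell)$ in case (B).

Take the block of Lemma 4.4 with $B_j=b_j$ and $S=\emptyset$. At each position $i\in[K]$, append an independent uniform vector of dimension $\lfloor v_i-v_{i-1}\rfloor$. A window of length $j$ meets $[K]$ in an interval, so its height satisfies
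$$\ell u_j(0)=b_j\le h\le b_j+v_j=\ell u_j(t/\ell).$$
Hence $\Lambda_j(h)\le t$, with equality for the window $[j]$. As $t$ grows, the heights of that window go from $b_j$ to infinity in bounded steps.

*Head blocks.* These are needed only in case (A). We build one for each $k\in[K]$ and each integer level $0\le t\le\mu_k\ell$. Let $\theta=t/(\mu_k\ell)$ and $S=[k]$. Define weights on two *arms* on either side of $S$ by
$$w_{k+i}=w_{1-i}=d_i-d_{i-1}\qquad(i\in[K]),$$
and let all other weights be zero. Write $w(I)=\sum_{i\in I}w_i$. Since $L=4K$, a window that meets both arms contains $S$.

Join, position by position, two independent blocks from Lemma 4.4. The first uses $B_j=(1-\theta)b_j$ and the empty set. The second uses $B_j=\theta b_j$, the set $S$, and $W_i=tw_i$. A window $I$ of length $j$ has height
$$h=(1-\theta)b_j+\min\big(\theta b_{|I\setminus S|}+t\,w(I),\ \theta b_{|I\cup S|}\big).$$
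We claim that $\Lambda_j(h)\le t$, or equivalently that
$$b_j-tc_j\le h\le b_j+td_j.\tag{3}$$

Consider the upper bound. If $I\supseteq S$, the second term of the minimum gives $h\le b_j$. Otherwise $I$ meets at most one arm. Then $w(I)\le d_j$, and the first term gives the bound.

Now consider the lower bound. The second term is at least $\theta b_j$, and so is the first if $I\cap S=\emptyset$. Suppose that $I$ meets $S$, and let $i=|I\setminus S|\ge j-k$. The set $I\setminus S$ consists of initial segments of the two arms, so $w(I)\ge d_i$ by subadditivity. The first term is therefore at least $\theta\ell(\beta_i+\mu_kd_i)$. Moreover,
$$\beta_i+\mu_kd_i\ge\beta_j-\mu_kc_j.$$
Indeed, if $j\le k$, the right side is $c_j(\mu_j-\mu_k)\le0$. If $j>k$, the left side is at least $\beta_{j-k}+\mu_kd_{j-k}$, and (1) applies. So the first term is at least $\theta b_j-tc_j$, which proves (3).

The window $S$ has height $(1-\theta)b_k=b_k-tc_k$, and so it has $\Lambda_k(h)=t$. As $t$ grows, these heights descend from $b_k$ to within $c_k$ of zero, in steps of $c_k$.

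*The source.* Choose one of the blocks, with probability proportional to $q^{-t}$, where $t$ is its level. Each level has between $1$ and $K+1$ blocks, so the normalizer is $\Theta(1)$. Sample the block, and let its $i$th word be the triple (name of the block, $i$, $Y_i$). Repeat these $L$ words periodically, starting at a uniform position. The resulting source is stationary.

For $j\le K$, its $j$-grams split into classes, one for each block and each window of length $j$. Each class has $\Theta(q^h)$ elements of probability $\Theta(q^{-t-h})$. We have verified conditions (i)–(iii) of Lemma 4.3, so $p_j(r)=\Theta(F_j(r))$.

*The Markov property.* Enumerate the vocabulary, and let $\xi$ be a geometric distribution on it. The sorted values of $\xi^{\otimes j}$ decay faster than any power of $r$. Choose $\eta=\eta(n)\in(0,1/2]$ so that the $r$th value of $\eta\xi^{\otimes j}$ is at most $F_j(r)$ for all $r$ and all $j\le K$.

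The laws $P'_j=(1-\eta)P_j+\eta\xi^{\otimes j}$ satisfy $p'_j(r)\ge p_j(r)/2$ and $p'_j(2r-1)\le p_j(r)+F_j(r)$. Hence $p'_j(r)=\Theta(F_j(r))$. The law $P'_K$ has full support, and its first and last $K-1$ coordinates have the same distribution. It thus defines a stationary chain of order $K-1$ with positive transitions and with $j$-gram laws $P'_j$ for $j\le K$. □

### Proof of Theorem 4.6

If $(u_k(0))$ is admissible, then $u_1(0)\le u_k(0)\le ku_1(0)$. Since $u_k(0)=0$ exactly when $\gamma_k>1$, in that case
$$\text{either all }\gamma_k>1\text{, or all }\gamma_k\le1.\tag{4}$$

*Necessity.* We use Lemma 4.2. If $\gamma_1<1$, then all $\mu_k>0$, and the lemma gives (a). If $\gamma_K\ge1$, then all $\mu_k=0$, and it gives (c).

Otherwise $\gamma_1\ge1>\gamma_K$. By (4), all $\gamma_k\le1$, and so $\beta_k=u_k(0)$ is nondecreasing. Let $k<K$ be the last index with $\mu_k=0$. For each $i>k$, Lemma 4.2(iii) gives $\beta_i\le\beta_{i-k}$, whence $\beta_{i-k}=\dots=\beta_i$. These ranges overlap and cover $[K]$, so $\beta_1=\dots=\beta_K$. The monotonicity of $(\mu_i)$ now says that $(\gamma_i)$ is nonincreasing. This is (b).

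*Sufficiency.* By Lemma 4.5 and (4), only case (b), and case (c) with all $\gamma_k=1$, remain. Let $0<\delta<1$.

In case (b), replace $\gamma_k$ by $\min(\gamma_k,1-\delta)$. The new profile satisfies (A), since the left side of (1) is zero.

In the other case, both $(\beta_k)$ and $(d_k)$ are admissible. Replace $\gamma_k$ by $1+\delta/\beta_k$. The new profile has
$$u_k(m)=\beta_k\min(m/\delta,1)+d_k\max(0,m-\delta),$$
so it satisfies (B).

In both cases the new curves are within a factor $n^{O(\delta)}$ of the old ones at all ranks, and they are realized with some constant distortion $C_\delta$. Let $\delta=\delta(n)$ tend to zero so slowly that $C_\delta=n^{o(1)}$. The resulting sources realize the original profile. □

### Proof of Proposition 4.7

Fix $\delta>0$. Since $p_1(1)=n^{-o(1)}$, Lemma 4.1 and (2) give
$$M_2(n^{\beta+\delta})\ge p_1(1)-T_1(n^{\beta+\delta})=n^{-o(1)}.$$
The probabilities are sorted, so $M_2(n^\beta)\ge n^{-\delta-o(1)}$. As $\delta$ is arbitrary, $M_2(n^\beta)=n^{-o(1)}$.

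By assumption, $M_2(n^\beta)=p_2(1)\,n^{\beta(1-\gamma)+o(1)}$. Hence $p_2(1)=n^{-\beta(1-\gamma)+o(1)}$. The claim follows because $p_1(r)=r^{-1}n^{o(1)}$ for $r\le n^\beta$. □

### Proof of Lemma 5.1

The first $t$ sources have at most $2^{td_k+o(t)}$ $k$-grams, and the others have total weight $O(2^{-t}t^{1-\alpha})$. Thus $T_k(r)\le r^{-1/d_k+o(1)}$, and $p_k(2r)\le T_k(r)/r$ gives the upper bound. The $t$th source supplies $2^{td_k-o(t)}$ $k$-grams of probability at least $2^{-t(1+d_k)-o(t)}$, which gives the lower bound.

For $k=1$, the first $t$ sources have at most $R_t=Ct2^{td_1}$ words. The remaining weight is $O(R_t^{1-\alpha})$, because $d_1(\alpha-1)=1$. Since $R_{t+1}/R_t$ is bounded, $T_1(r)=O(r^{1-\alpha})$, and so $p_1(r)=O(r^{-\alpha})$. □

### Proof of Theorem 5.2

Clearly (iii) implies (i). Under (i), $T_k(r)=r^{-1/d_k+o(1)}$. The first inequality of Lemma 4.1 then gives $d_k\le d_{k+1}$. The second, with $r=z^{d_j}$, $s=z^{d_k}$ and $z\to\infty$, gives $d_{j+k}\le d_j+d_k$. It remains to show that (ii) implies (iii).

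*A reducible chain.* Let $Q^{(t)}$ move around a cycle of $2t$ disjoint layers of words. It starts at a uniform layer and picks a fresh uniform word at each step. Layer $i\le t$ has $2^{\lfloor td_i\rfloor-\lfloor td_{i-1}\rfloor}$ words, and every other layer has one.

For $t\ge k$, any $k$ consecutive layers meet the first $t$ layers in an interval. By admissibility, they carry at most $2^{td_k+1}$ $k$-grams. The first $k$ layers carry $2^{\lfloor td_k\rfloor}$ equally likely $k$-grams, of total mass $1/(2t)$. So Lemma 5.1 applies.

The mixture $Q$ is a first-order Markov chain, since a word determines its cycle and its layer. Let $\kappa_0$ be its kernel and $\nu$ its word distribution, and write $Q(g)$ for the probability of a phrase $g$. Name the words by their ranks, and put $\pi=P^{(\alpha)}$. By Lemma 5.1, for each $\delta\in(0,1)$,
$$\nu(x)\le C\pi(x)\qquad\text{and}\qquad\pi(x)\le C_\delta\,\nu(x)^{1-\delta}.\tag{5}$$

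*The final chain.* Choose $\eta>0$ with $\eta\nu\le\epsilon\pi/2$. Summing over words shows that $\eta\le1/2$. Let $\sigma=(\pi-\eta\nu)/(1-\eta)$ and
$$\kappa(x,y)=\frac{\eta\,\nu(x)\kappa_0(x,y)+(1-\eta)\sigma(x)\sigma(y)}{\pi(x)}.$$
Both marginals of the numerator equal $\pi$, so $\kappa$ is a kernel with stationary distribution $\pi$. Moreover,
$$(1-\epsilon)\pi(y)\le(1-\epsilon/2)^2\pi(y)\le\kappa(x,y)\le\kappa_0(x,y)+2\pi(y).\tag{6}$$
Let $P_k$ be the $k$-gram law of this chain.

Each word $x$ of a $k$-gram $g$ has $\nu(x)\ge Q(g)$. By (5), $\nu(x)/\pi(x)=\Omega(Q(g)^\delta)$. Keeping only the first term of $\kappa$ gives $P_k(g)=\Omega(Q(g)^{1+k\delta})$. As $\delta$ is arbitrary, $p_k(r)\ge r^{-\alpha_k-o(1)}$.

For the upper bound, apply (6) to each transition of $g$ and expand the product. Each of the $2^{k-1}$ terms cuts $g$ into consecutive segments $g_1,\dots,g_m$. By (5), that term is $O\big(\prod_iQ(g_i)^{1-\delta}\big)$.

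Fix $s\in(1/\alpha_k,1)$, and choose $\delta$ with $s(1-\delta)>1/\alpha_k$. For $j\le k$ we have $\alpha_j\ge\alpha_k$, so $Q(\cdot)^{s(1-\delta)}$ is summable over $j$-grams. Using $(a+b)^s\le a^s+b^s$, we get $\sum_gP_k(g)^s<\infty$, and hence $p_k(r)=O(r^{-1/s})$. Now let $s$ decrease to $1/\alpha_k$. □

### Proof of Theorem 5.3

Monotonicity of $(d_k)$ follows from Theorem 5.2. The last inequality of Lemma 4.1 gives $(k+1)/(kd_{k+1})\ge1/d_k$, so $(d_k/k)$ is nonincreasing.

For the converse, define $Q^{(t)}$ as follows. Choose $j\in[t]$ uniformly, and take a language of $R=\lceil2^{td_j/j}\rceil$ words reserved for the pair $(t,j)$. Draw a founding text of $j$ independent uniform words from it. The topic is the uniform distribution on the words that were drawn.

Since $d_j/j\le d_1$, the source $Q^{(t)}$ has $O(t2^{td_1})$ words. For a given $j$, a $k$-gram has at most $\min(j,k)$ distinct words, so there are at most $k^kR^{\min(j,k)}$ possible $k$-grams. Our two hypotheses give $\min(j,k)\,d_j/j\le d_k$. The total over all $j$ is therefore at most $t(2k)^k2^{td_k}$.

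For $j=k\le t$, each of the $R^k$ tuples has probability at least $t^{-1}R^{-k}k^{-k}$, since it may be drawn as the founding text and then reproduced from the topic. So Lemma 5.1 gives a topic mixture $Q$ with exponents $(\alpha_k)$.

Define $\nu,\pi,\eta,\sigma$ from $Q$ as in the previous proof. Use $Q$ with probability $\eta$, and the single topic $\sigma$ otherwise. The word distribution is now exactly $\pi$. The $k$-gram law dominates $\eta Q$, which gives the lower bound on $p_k(r)$. Since $\sigma\le2\pi$ and $\alpha\ge\alpha_k$, its $s$th powers are summable for every $s\in(1/\alpha_k,1)$, which gives the upper bound. □

### Proof of Corollary 5.4

For every $r\ge1$, we have $D_k(N)\le r+NT_k(r)$. Lemma 4.1 gives $T_k(r)\le kT_1(r^{1/k})$, and the choice $r=N^{k/(k+\alpha-1)}$ proves the first claim.

For the chains, the choice $r=N^{1/\alpha_k}$ gives the upper bound. For the lower bound, split the text into $\lfloor N/k\rfloor$ disjoint segments of length $k$. Given the past, each segment equals a given $k$-gram $g$ with probability at least $(1-\epsilon)P_k(g)$. Every $g$ with $P_k(g)\ge1/N$ therefore appears with probability $\Omega(1)$, and there are $N^{1/\alpha_k-o(1)}$ such $k$-grams. □
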